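\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\penmap}{\texttt{PenaltyMap}}
\newcommand{\TLrightsize}{\textsf{TL-Rightsizing}}
\newcommand{\dem}{\mathtt{dem}}
\newcommand{\ncap}{\mathtt{cap}}
\newcommand{\cost}{\mathtt{cost}}
\newcommand{\Spen}{S_{\mathrm{pen}}}
\newcommand{\Sopt}{S_{\mathrm{opt}}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\mypara}[1]{\smallskip\textbf{#1.}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{A Short Analysis of Penalty-Based Rightsizing for Time-Limited Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cluster is to be assembled from $m$ node-types so as to host tasks that
consume $D$ resources during given intervals of a timeline with $T$ slots.
Chakaravarthy et al.\ proved that, when no task demands more than half of any
capacity, their {\penmap} algorithm pays at most $2D\cdot\min(m,T)$ times the
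optimum, plus the price of one node of each type. We give a simpler proof of
this theorem, with the same constants. The nodes that are more than half full
in some resource at any one timeslot cost at most $2D$ times the optimum, and
$\min(m,T)$ timeslots suffice to find every node in that state, except the
last of each type. The argument also covers tasks of arbitrary size under
first-fit placement, provided that tasks are mapped only to types that can
hold them. The factor is then $2D\cdot\min(2m,T)$, with the same additive term
and no separate packing of large tasks.
\end{abstract}

\section{Introduction}
The operator of an edge or on-premise cloud has to buy its machines before the
workload starts to run. Too few machines leave tasks unserved, and too many
waste capital. Greedy rules for making this purchase are fast and easy to
deploy. This paper concerns the worst-case guarantee of one such rule.

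\mypara{Cold-start Rightsizing for Time-Limited Tasks}
Tasks that run at different hours can share the same capacity. Chakaravarthy
et al.~\cite{source} captured this in the {\TLrightsize} problem, which has
$D$ resources, $m$ node-types and $T$ timeslots. Their algorithm, {\penmap},
sends each task to the type on which its share of a node is cheapest, and then
packs each type greedily in order of starting time. Their main theorem
\cite[Theorem~3]{source} assumes that no demand exceeds half of the
corresponding capacity of any type. It compares the output $\Spen$ with an
optimal solution $\Sopt$:
\begin{equation}
\label{eq:main}
\cost(\Spen)\le \cost(\calB)+2D\min(m,T)\,\cost(\Sopt),
\end{equation}
where $\cost(\calB)$ is the price of one node of each type.

\mypara{Prior Work}
The ingredients of the analysis come from two special cases and from the
original proof.

\textit{Rightsizing:}
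For $T=1$ the problem is vector bin packing with several bin types.
Patt-Shamir and Rawitz \cite[Lemma~2]{rawitz} map items by least penalty and
obtain the factor $2D$ with the same additive term. They show that the
penalties, divided by $D$, form a feasible dual solution. The last inequality
in the proof of our Lemma~\ref{lem:slot} is their calculation. For a single
type, Li and Pankratov~\cite{li} give a short first-fit analysis from the
classical observation that, with small items, all bins but the last are well
filled in some dimension.

\textit{Interval coloring and dynamic bin packing:}
For $m=D=1$ the problem is interval coloring with bandwidths, also called
uniform Round-UFP. It admits constant-factor approximations~\cite{elbassioni},
including an asymptotic $(2+\varepsilon)$-approximation~\cite{kar}. Packing in
order of starting time is the dynamic bin packing model of Coffman, Garey and
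Johnson~\cite{cgj}, who bound the asymptotic ratio of first-fit by a constant.
We borrow two standard devices of first-fit analysis: inspecting the moment at
which the last bin opens, and cutting the list of bins at the last one that
receives a small item.

\textit{Rightsizing for time-limited tasks:}
The only earlier proof of (\ref{eq:main}) that we know is the one
in~\cite{source}. It defines the congestion of a set of tasks as a maximum
over the timeline. It bounds the optimum from below by counting nodes type by
type and interchanging maxima with sums. An induction over the tasks then
bounds the algorithm's cost in terms of a sum of $m$ congestions. Finally,
that sum is estimated twice, by monotonicity to get the factor $m$ and by
averaging over the timeline to get the factor $T$. The reason for sorting by
starting time, our Lemma~\ref{lem:small}, is taken from inside that induction.
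For large tasks, \cite{source} proposes a separate run of the algorithm and
omits the proof.

\mypara{Our Contributions}
The algorithm and the bound (\ref{eq:main}) belong to~\cite{source}. What we
change is the accounting: nodes of all types are charged together, one
timeslot at a time.
\begin{itemize}
\item
We prove (\ref{eq:main}) for small tasks with no congestion function, no
induction and no separate arguments for $m$ and $T$. The factor $\min(m,T)$
simply bounds the size of a set of timeslots, to which each type contributes
at most one element. The one proof covers both penalties of~\cite{source} and
every fitting policy (Theorem~\ref{thm:main}).
\item
For tasks of arbitrary size, each mapped to a type that can hold it, we show
that first-fit achieves the factor $2D\min(2m,T)$ in a single run, with the
same additive term. Every fitting policy achieves twice the bound
(\ref{eq:main}) if the tasks that are large for their own type are packed
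separately (Theorem~\ref{thm:general}).
\end{itemize}
The proofs use no outside results.

\section{Problem Definition and Modeling}
\mypara{Problem Definition [{\TLrightsize}]}
We keep the notation of~\cite{source}. Each of the $m$ node-types $B\in\calB$
has a price $\cost(B)\ge0$ and capacities $\ncap(B,d)>0$ for $d=1,\dots,D$.
Each task $u$ has demands $\dem(u,d)\ge0$ and a nonempty span
$[s(u),e(u)]\subseteq\{1,\dots,T\}$. For $t$ in this span we write $u\sim t$
and call $u$ \emph{active} at $t$.

A solution $S$ partitions the tasks into nodes. Every node $b$ has a type,
whose price and capacities it inherits, and must satisfy
\begin{equation}
\label{eq:cap}
\sum_{u\in b,\ u\sim t}\frac{\dem(u,d)}{\ncap(b,d)}\le 1
\qquad\text{for all $t$ and $d$.}
\end{equation}
We seek to minimize $\cost(S)=\sum_{b\in S}\cost(b)$, and we put
$\cost(\calB)=\sum_{B\in\calB}\cost(B)$.

\mypara{Admissible Types}
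A type is \emph{admissible} for $u$ if an empty node of that type can hold
$u$. We assume that each task has an admissible type, since otherwise there is
no solution. Under the hypothesis of (\ref{eq:main}), all types are admissible
for all tasks.

\section{Penalty-Based Mapping Algorithm}
We recall the two phases of {\penmap}~\cite{source}. Ties are broken
arbitrarily.

\mypara{Mapping Phase}
The \emph{penalty} of a task $u$ on a type $B$ is
$p(u|B)=\cost(B)\cdot h(u|B)$, where the \emph{height} $h$ is any fixed
function satisfying
\begin{equation}
\label{eq:height}
\max_d\frac{\dem(u,d)}{\ncap(B,d)}\ \le\ h(u|B)\ \le\
\sum_d\frac{\dem(u,d)}{\ncap(B,d)}.
\end{equation}
Each task is mapped to an admissible type of least penalty. For a node $b$ of
type $B$, we write $p(u|b)=p(u|B)$.

\mypara{Placement Phase}
The tasks mapped to $B$ are taken in nondecreasing order of starting timeslot.
At the turn of a task $v$, an existing node of type $B$ \emph{rejects} $v$ if
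adding $v$ to it would break (\ref{eq:cap}). If all the existing nodes of type
$B$ reject $v$, then $v$ \emph{opens} a new one. Otherwise a \emph{fitting
policy} places $v$ in one of those that do not reject it.

\mypara{Alternative Mapping and Fitting Policies}
The left side of (\ref{eq:height}) is the height $h_{\max}$ of~\cite{source}.
The right side is $D$ times their height $h_{\mathrm{avg}}$, so it yields the
same mapping as $h_{\mathrm{avg}}$. Their two fitting policies are
\emph{first-fit}, which chooses the oldest node, and \emph{similarity-fit},
which maximizes the cosine between the task's demand and the node's remaining
capacity. Here both vectors are normalized by the capacities and indexed by
the resources and the timeslots of the task's span.

\section{{\penmap}: Analysis}
Call a task $u$ \emph{small} if $\dem(u,d)\le\ncap(B,d)/2$ for all $d$, where
$B$ is the type to which $u$ is mapped, and \emph{large} otherwise.
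In~\cite{source} the inequality is required for every type, so tasks that are
small there are small here.

Call a node of the final solution $\Spen$ \emph{heavy at $t$} if its tasks
active at $t$ use more than half of its capacity in some resource. The first
lemma bounds the optimum from below, and the second shows where the algorithm
creates heavy nodes.

\begin{lemma}
\label{lem:slot}
For each timeslot $t$, the nodes heavy at $t$ have total cost at most
$2D\cdot\cost(\Sopt)$.
\end{lemma}
\begin{proof}
In each of the two solutions, let every task active at $t$ pay its penalty to
the node that hosts it. In $\Spen$, a node $b$ heavy at $t$ collects at least
$\cost(b)/2$, by the left side of (\ref{eq:height}). No task pays more in
$\Spen$ than in $\Sopt$, by the mapping rule. In $\Sopt$, a node $b$ collects
at most $D\cdot\cost(b)$, by the right side of (\ref{eq:height}) and the $D$
constraints (\ref{eq:cap}). These three facts give, in order,
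\begin{align*}
\sum_{b\text{ heavy at }t}\frac{\cost(b)}{2}
&\le \sum_{b\in\Spen}\ \sum_{u\in b,\,u\sim t}p(u|b)\\
&\le \sum_{b\in\Sopt}\ \sum_{u\in b,\,u\sim t}p(u|b)\\
&\le D\cdot\cost(\Sopt).\qedhere
\end{align*}
\end{proof}

\begin{lemma}
\label{lem:small}
A node that rejects a small task $v$ is heavy at $s(v)$.
\end{lemma}
\begin{proof}
Since $v$ is small and does not fit, tasks already in the node use more than
half of some resource at some timeslot $t\ge s(v)$. These tasks start no later
than $s(v)$, so they are active at $s(v)$ as well.
\end{proof}

\begin{theorem}[Chakaravarthy et al.~\cite{source}]
\label{thm:main}
If all tasks are small, then under any fitting policy
\[
\cost(\Spen)\le\cost(\calB)+2D\min(m,T)\,\cost(\Sopt).
\]
\end{theorem}
\begin{proof}
For each type $B$ in use, let $v_B$ be the task that opens its last node. The
set $W$ of the timeslots $s(v_B)$ has at most $\min(m,T)$ elements. The last
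nodes together cost at most $\cost(\calB)$. Every other node rejected the task
$v_B$ of its type, so it is heavy at some $t\in W$ by Lemma~\ref{lem:small}.
By Lemma~\ref{lem:slot}, these nodes together cost at most
$|W|\cdot 2D\cdot\cost(\Sopt)$.
\end{proof}

This completes the proof of (\ref{eq:main}).

\mypara{General Case}
Lemma~\ref{lem:slot} holds for tasks of any size, so large tasks call only for
a counterpart of Lemma~\ref{lem:small}.

\begin{lemma}
\label{lem:large}
A node that holds only large tasks and rejects a task $v$ is heavy at $s(v)$.
\end{lemma}
\begin{proof}
An empty node of the same type could hold $v$, so some task already in the
node overlaps $v$ in time. That task starts no later than $v$, hence is active
at $s(v)$. Being large, it makes the node heavy by itself.
\end{proof}

\begin{theorem}
\label{thm:general}
Let the tasks have arbitrary sizes, with the mapping restricted to admissible
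types.
\begin{enumerate}
\item[(a)] With first-fit, a single run of {\penmap} costs at most
\[
\cost(\calB)+2D\min(2m,T)\,\cost(\Sopt).
\]
\item[(b)] With any fitting policy, running the placement phase separately on
the small and the large tasks costs at most
\[
2\,\cost(\calB)+4D\min(m,T)\,\cost(\Sopt).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Fix a type and let $b_1,\dots,b_N$ be its nodes in order of opening. Let
$b_j$ be the last of them to hold a small task, and let $v$ be such a task in
$b_j$; put $j=0$ if there is none. Under first-fit, each $b_i$ with $i<j$
rejected $v$, and is heavy at $s(v)$ by Lemma~\ref{lem:small}. If $j<N$, let
$w$ be the task that opens $b_N$. It is large, so $b_N$ is heavy at $s(w)$.
Each $b_i$ with $j<i<N$ rejected $w$, and is heavy at $s(w)$ by
Lemma~\ref{lem:large}.

Collecting at most two timeslots from each type gives a set $W$ with
$|W|\le\min(2m,T)$. Apart from at most one node per type, every node is heavy
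at some $t\in W$. Apply Lemma~\ref{lem:slot} to each $t\in W$.

(b) The proof of Theorem~\ref{thm:main} also applies when all tasks are large,
with Lemma~\ref{lem:large} in place of Lemma~\ref{lem:small}. Deleting tasks
cannot raise the optimum, so each of the two runs costs at most the right side
of (\ref{eq:main}).
\end{proof}

The procedure suggested in~\cite{source} splits the tasks by their stricter
notion of smallness. Applying part~(a) to each of the two sets proves the
factor $O(D\min(m,T))$ asserted there for first-fit, with additive term
$2\,\cost(\calB)$.

\mypara{Limits of the Statements}
Two examples, both with $D=1$ and $m=2$, explain the qualifications above.
Neither is needed for the proofs. Let $k\ge2$ be an integer.

First, the additive term cannot be dropped. Take $T=1$, one task of demand
$1/2$, a type of capacity $1$ and price $1$, and a type of capacity $2k$ and
price $k$. The penalties are $1/2$ and $1/4$, so the algorithm pays $k$ while
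the optimum is $1$.

Second, similarity-fit cannot replace first-fit in part~(a), even after the
split of~\cite{source}. Take $T=3k$ and two types of price $1$, with
capacities $1$ and $1/k$. Put a one-slot task of demand $1$ on each odd slot
below $2k$ and on each slot above $2k$. For $i=1,\dots,k$, add a task $y_i$ of
demand $1/k$ and span $[2i,2k+i]$. No task is small in the sense
of~\cite{source}, so that split has no effect. All tasks are mapped to the
first type, and two nodes of that type would suffice.

Suppose that just before slot $2i-1$ there are $i-1$ nodes, holding
$y_1,\dots,y_{i-1}$ respectively. The task at slot $2i-1$ then opens an $i$th
node. This is the only node whose remaining capacity is constant over the span
of $y_i$, and so the only one with cosine $1$. Hence it receives $y_i$. The
algorithm therefore pays at least $k$, although $\cost(\calB)=2$ and
$\cost(\Sopt)\le2$.

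\section{Conclusions}
The guarantee of {\penmap} follows from a bound on the cost of the nodes that
are heavy at one timeslot, together with a count of timeslots. Leaving aside
one node per type, one timeslot per type is enough for small tasks, and two are
enough for arbitrary tasks under first-fit. We have not tried to optimize the
constants, and the order $D\min(m,T)$ is unchanged. It would be interesting to
know the best constant for first-fit on tasks of arbitrary size.

\end{document}
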